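\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ee}{\mathbf e}
\newcommand{\HH}{\mathbb H}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}

\begin{document}

\title{Gibbs equilibrium from reversible spin dynamics -- an information-theoretic proof for automata\\ with demons and a fast control layer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every finite-range, integer-valued spin interaction on $\Z^d$ we construct a reversible, energy-conserving cellular automaton and prove that it approaches Gibbs equilibrium from a broad class of initial states. Each site carries a spin, some demon bits that store energy, and a control symbol that stores none. For $d\ge2$ the initial state may be any spatially ergodic Gibbs state of any other finite-range interaction, for example a fully supported Bernoulli state, provided its energy density lies in an explicit window. Along a set of times of density one, the whole system approaches the set of Gibbs states with that energy density. For $d=1$ the same holds if the control symbols start uniform and independent. With enough demon bits the window covers any bounded range of inverse temperatures. For the two-dimensional Ising model, eight bits suffice to include the critical point and part of the ordered phase, where long-range order develops from independent spins. We also show that every translation-invariant pure phase is mixing of all orders in time. The proof does not solve the dynamics. It derives molecular chaos from the fact that excess entropy is subextensive. The Q2R rule itself is not covered.
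\end{abstract}

\section{Introduction}

Statistical mechanics predicts that an isolated system forgets everything about its preparation except its conserved quantities. A reversible dynamics forgets nothing. Can the prediction nevertheless be proved for a deterministic system with local interactions? Can it be proved when the equilibrium to be reached is critical, or has long-range order?

Lindgren and Olbrich \cite{LO} answered the first question for the one-dimensional Q2R automaton \cite{Vichniac} started from independent spins. The local statistics converge to those of the Ising chain, and the information that seems to be lost accumulates as excess entropy. Their proof rests on the fact that the one-dimensional rule is linear modulo 2.

In two dimensions linearity is lost, and relaxation of Q2R to the Ising Gibbs states is a conjecture supported by simulations \cite{Taati}. Kari and Taati \cite{KT} pose the broader problem of finding physically interesting automata for which an approach to equilibrium can be proved.

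We construct such an automaton for every finite-range, integer-valued interaction, in every dimension. The spins exchange energy with demon bits through reversible local moves. A control layer, which is itself a reversible automaton, decides where the moves take place. Its symbols travel faster than any disturbance among the spins and demons.

The control layer is not a supply of independent noise. A space-time cube of side $L$ contains of order $L^{d+1}$ decisions, all determined by $O(L^d)$ initial symbols. The same information is used again and again, and the spins may become correlated with it. The main step is to show that such correlations cannot persist. If they did, a block of spins would hold an extensive amount of information about the control symbols outside it. That information is bounded by the excess entropy of the block, which is subextensive.

This gives three results.
\begin{enumerate}
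\item[(i)] Every translation-invariant stationary state with a uniform control layer is a mixture of Gibbs states and of states whose demons are all empty or all full (Theorem~\ref{th:stat}).
\item[(ii)] Every translation-invariant pure phase is mixing of all orders in time (Theorem~\ref{th:mix}).
\item[(iii)] A spatially ergodic initial state approaches the Gibbs states of its own energy density, along a set of times of density one (Theorem~\ref{th:main}). The energy density must lie between the largest interaction energy $R$ of a site and the number $K$ of demon bits per site. The initial control layer must satisfy a Markov-type non-degeneracy condition, and for $d=1$ it must be uniform and independent of the rest.
\end{enumerate}
No closeness to equilibrium is assumed, and the Gibbs state need not be unique.

The closest earlier theorems concern linear automata, beginning with Miyamoto and Lind \cite{Miyamoto,Lind} and continuing with \cite{MM,PY,HST}. Freymond and Kapustin \cite{FK} recently treated all invertible linear rules without solitons, and their quantum analogues, with no exceptional times. In these randomisation results the limit is the infinite-temperature state. Exact relaxation is also known for special initial states of the integrable quantum Rule 54 \cite{KBP}. Statements like (i) are known for Hamiltonian systems with added noise \cite{FFL}. To our knowledge, convergence to the Gibbs states of an interaction with a phase transition has not been proved before for a reversible cellular automaton.

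Several ingredients are borrowed. Demons, on sites or on bonds, are due to Creutz \cite{Creutz}; see also \cite{ACV}. Toffoli and Margolus \cite{TM} drive one automaton by another in simulations, and Lefevere \cite{Lefevere} derives diffusion in a reversible model with frozen scatterers. Our control layer is built from the rule of Maass and Mart\'inez \cite{MM} and analysed with characters, as in \cite{PY}. Lemma~\ref{lem:half} is a symbolic relative of the principle that non-resonance implies invariance, due to Brown, Rodriguez Hertz and Wang \cite{BRW}. Section~\ref{sec:current} adapts the $H^{-1}$ method for hydrodynamic limits \cite{CY}.

Section~\ref{sec:model} defines the automaton. Section~\ref{sec:stationary} contains the information-theoretic argument and proves (i) and (ii). Section~\ref{sec:evolution} follows the control layer and the energy current from a non-equilibrium initial state. Section~\ref{sec:approach} proves (iii) and applies it to the Ising model. Section~\ref{sec:discussion} discusses the mechanism and its limits.

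\section{A reversible spin dynamics with demons and a control layer}
\label{sec:model}

We write $|z|$ for the maximum norm on $\Z^d$, $\ee_1,\dots,\ee_d$ for the unit vectors, and $\Lambda^{+a}$ for the set of sites within distance $a$ of $\Lambda$.

Each site has a spin $s_z$ in a finite set. Its interaction energy $\phi_z(s)\in\{0,\dots,R\}$ is a fixed function of the spins within distance $\ell_0\ge1$ of $z$. Any translation-invariant, finite-range, integer-valued interaction has this form after adding a constant. Each site also has $K>R$ demon bits $n_{z,1},\dots,n_{z,K}$. We put $x=(s,n)$ and define the energy of a site by
\begin{equation}
E_z=\phi_z(s)+N_z,\qquad N_z=\sum_{k=1}^K n_{z,k}.
\end{equation}

There are finitely many types of \emph{moves} at a site $z$.
\begin{itemize}
\item The \emph{hop} $(i,k,k')$ exchanges $n_{z,k}$ and $n_{z+\ee_i,k'}$.
\item The \emph{flip} $\{\alpha,\alpha'\}$ is defined for each pair of spin values. Let $s'$ be obtained from $s$ by applying the transposition of $\alpha$ and $\alpha'$ at $z$. Suppose that at every $y$ with $|y-z|\le\ell_0$ the first $R$ demon bits form the word $1^{R-\phi_y(s)}0^{\phi_y(s)}$. Then the flip replaces $s$ by $s'$ and these words by $1^{R-\phi_y(s')}0^{\phi_y(s')}$. Otherwise it does nothing.
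\end{itemize}
Every move is an involution that reads and writes only within distance $\ell=2\ell_0$ of $z$. A flip preserves each $E_y$ separately, so only hops transport energy.

Next we define the control layer. Let $B_0=\mathbb F_2^\kappa\times\mathbb F_2^\kappa$, with $\kappa$ large enough to give each type of move $j$ its own non-zero label $c_j\in B_0$. On $B_0^{\Z^d}$ consider the linear rule
\begin{equation}
T(f,f')=(f',\,f+Uf'),\qquad T^{-1}(f,f')=(f'+Uf,\,f), \label{eq:T}
\end{equation}
where $(Uf)_z=f_{z+\ee_1}$. The control symbol is $b_z=(b'_z,b''_z)\in B=B_0\times B_0$. Its two components evolve by $T$ while drifting with different velocities:
\begin{equation}
(Gb)_z=\big((Tb')_{z-v},\,(Tb'')_{z-v-2\ee_1}\big),\qquad v=(V,\dots,V),\quad V=5\ell+2. \label{eq:G}
\end{equation}

Move $j$ is \emph{triggered} at $z$ if $b_z=(c_j,c_j)$ and $b_y=0$ whenever $0<|y-z|\le2\ell$. Let $\xi_{z,j}(b)$ be the indicator of this event. Triggered moves involve disjoint sets of sites, so performing all of them defines an involution $\Phi_b$. The automaton is
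\begin{equation}
F(b,x)=(Gb,\Phi_bx). \label{eq:F}
\end{equation}
It is local, translation invariant, reversible and energy conserving. We write $(b^t,x^t)=F^t(b,x)$.

A \emph{state} is a translation-invariant probability measure $\nu$ on configurations, and its energy density is $\nu(E_0)$. Limits of states are weak limits. A state is \emph{ergodic} if it is ergodic under translations, and \emph{stationary} if $F\nu=\nu$. It has \emph{uniform control} if the law of $b$ is the uniform product measure $\lambda$. Under $\lambda$, each trigger has probability $p=|B|^{-(4\ell+1)^d}$.

For $\beta\in\mathbb R$, let $\GG_\beta$ be the set of states that are Gibbs measures for $\beta\sum_zE_z$. In such a state the three layers are independent. The control is uniform, the spins are Gibbs distributed for $\beta\sum_z\phi_z$, and the demon bits are independent with mean
\begin{equation}
\rho=1/(1+e^{\beta}). \label{eq:rho}
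\end{equation}
A \emph{pure phase} is a state in $\GG_\beta$ that is extremal among all Gibbs measures at that $\beta$.

Finally, a state is \emph{admissible} if there are $a,\delta>0$ with the following property. For any finite set of sites at mutual distances greater than $a$, the control symbols at these sites are conditionally independent given all other variables, and each takes every value with conditional probability at least $\delta$. Every Gibbs state of a finite-range interaction on the full configuration $(b,s,n)$, without hard constraints, is admissible. So is the product of an arbitrary state of $x$ with a fully supported Bernoulli state of $b$.

\section{Analysis of the stationary states}
\label{sec:stationary}

\subsection{Excess entropy of a block}

Let $H_m$ be the Shannon entropy of the configuration in a cube of side $m$, in a given state. The entropy density and the excess entropy of the cube are
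\begin{equation}
h=\lim_{m\to\infty}H_m/m^d,\qquad \eta_m=H_m-m^dh .
\end{equation}
For $d=1$ the limit of $\eta_m$ is the excess entropy of \cite{LO}. It may be infinite. We only need that $\eta_m=o(m^d)$, which holds by the definition of $h$.

\begin{lemma}\label{lem:excess}
In a state with uniform control, every cube $\Lambda$ of side $m$ satisfies
\[
H(x_\Lambda\mid b_\Lambda)-H(x_\Lambda\mid b)\le\eta_m .
\]
\end{lemma}

\begin{proof}
The first term equals $H_m-m^d\log|B|$. Tile a cube of side $km$ by translates of $\Lambda$. For fixed $a$, all but $O(k^{d-1})$ tiles have their $a$-neighbourhood inside the large cube. Subadditivity gives
\[
H_{km}-(km)^d\log|B|\le k^dH(x_\Lambda\mid b_{\Lambda^{+a}})+O(k^{d-1}).
\]
Divide by $k^d$, let $k\to\infty$, and then let $a\to\infty$. We obtain $H(x_\Lambda\mid b)\ge m^d(h-\log|B|)$.
\end{proof}

\subsection{Molecular chaos for a fast control layer}

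In this subsection $F$ is any automaton of the form (\ref{eq:F}), over finite alphabets, for which $G$ and $\Phi:(b,x)\mapsto(b,\Phi_bx)$ are reversible cellular automata with two properties.
\begin{itemize}
\item[(A)] There are integers $\bar r>r$ such that $(\Phi_b^{\pm1}x)_z$ depends only on $b$ and $x$ within distance $r$ of $z$. With $W=[r+1,\bar r]^d$, the symbol $(Gb)_z$ depends only on $b_{z-W}$, and $(G^{-1}b)_z$ only on $b_{z+W}$.
\item[(B)] The zero configuration satisfies $G0=0$ and $\Phi_0=\mathrm{id}$. There is a family of maps, called moves, such that $\Phi_b$ is a finite product of moves whenever $b$ has finite support. Each move equals $\Phi_b$ for some finitely supported $b$ with $\Phi_{G^tb}=\mathrm{id}$ for all $t\ne0$.
\end{itemize}

Our automaton satisfies (A) with $r=3\ell$ and $\bar r=V+3$. For (B), put $(c_j,c_j)$ at $z$ and zero elsewhere. At time $t\in\Z$ the first component is supported in the segment $z+tv+\{-|t|,\dots,0\}\ee_1$. The second is supported in this segment translated by $2t\ee_1$. For $t\neq0$ the segments are disjoint, so nothing is triggered.

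Both properties pass to a product $F\times\dots\times F$, with each move acting on one copy. They also survive the addition to $x$ of a \emph{passive layer} $\zeta$, by which we mean a finite-valued field that the moves neither read nor change.

\begin{lemma}\label{lem:half}
Assume (A), and let $\HH=\{z:z_1\ge0\}$. In a stationary state with uniform control, $x_\HH$ is conditionally independent of $b$ given $b_\HH$.
\end{lemma}

\begin{proof}
Take sets $A\subset\HH$ and $D\subset\Z^d\setminus\HH$, both contained in $[-a,a]^d$ for an integer $a$. We must show that the conditional mutual information $\iota=I(x_A;b_D\mid b_\HH)$ vanishes.

Let $\FF_t$ be generated by the $b^t_z$ with $z_1\ge rt$. By (A), $b^t_z$ is a function of $b^{t+k}$ on sites with first coordinate at least $z_1+k(r+1)$. Hence, for $k\ge0$,
\begin{equation}
b^t_z\ \text{ is $\FF_{t+k}$-measurable if }\ z_1\ge rt-k. \label{eq:filtration}
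\end{equation}
In particular $\FF_t$ increases with $t$.

Put $M=2a+1$ and $P=\{0,M,\dots,(L-1)M\}$. For $t\in P$ and $w\in\{0\}\times P^{d-1}$, define
\[
X_{t,w}=x^t_{A+rt\ee_1+w},\qquad Y_{t,w}=b^t_{D+rt\ee_1+w}.
\]
Invariance in space and time gives $I(X_{t,w};Y_{t,w}\mid\FF_t)=\iota$.

Trace $X_{t,w}$ backwards in time. At time $t'<t$ it requires $x^{t'}$ and $b^{t'}$ only within distance $r(t-t')$ of $A+rt\ee_1+w$. All these sites have $z_1\ge rt'$. There is therefore a single cube $\Lambda\subset\HH$, of side $m$ proportional to $L$, such that every $X_{t,w}$ is determined by $x_\Lambda$ and $\FF_t$.

For fixed $t$, the $Y_{t,w}$ are independent of each other and of $\FF_t$, because $b^t$ has law $\lambda$. By (\ref{eq:filtration}) they are $\FF_{t+M}$-measurable. Thus
\begin{align*}
H(x_\Lambda\mid\FF_t)-H(x_\Lambda\mid\FF_{t+M})
&\ge I\big(x_\Lambda;(Y_{t,w})_w\mid\FF_t\big)\\
&\ge\sum_wI(x_\Lambda;Y_{t,w}\mid\FF_t)\ \ge\ L^{d-1}\iota .
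\end{align*}
The second inequality uses independence, and the third is data processing. Summing over $t\in P$ and applying Lemma~\ref{lem:excess}, we find
\begin{equation}
L^d\iota\le H(x_\Lambda\mid b_\HH)-H(x_\Lambda\mid b)\le\eta_m=o(L^d). \label{eq:key}
\end{equation}
Hence $\iota=0$.
\end{proof}

\begin{proposition}\label{prop:chaos}
Assume (A) and (B). Every stationary state $\nu$ with uniform control is a product $\lambda\otimes\mu$, where $\mu$ is invariant under every move.
\end{proposition}

\begin{proof}
Let $\mu_b$ be the conditional law of $x$ given $b$. We first show that it depends locally on $b$. Fix a box $\Lambda=\prod_i[a_i,a_i']$. Lemma~\ref{lem:half} applies to every coordinate and every translate. For each $i$, the marginal of $\mu_b$ on $\Lambda$ is therefore almost surely a function of $b$ on $\{z_i\ge a_i\}$.

Now reverse time. Since $F=G\Phi$, the state $G^{-1}\nu=\Phi\nu$ is stationary for $G^{-1}\Phi^{-1}$. This automaton satisfies (A) after the reflection $z\mapsto-z$. Lemma~\ref{lem:half} then shows that the same marginal is a function of $G^{-1}b$ on $\{z_i\le a_i'\}$, and hence of $b$ on $\{z_i\le a_i'+\bar r\}$.

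Under a product measure, a variable that is measurable with respect to each of two sets of coordinates is measurable with respect to their intersection. Consequently,
\begin{equation}
\text{the marginal of $\mu_b$ on $\Lambda$ depends only on $b_{\Lambda^{+\bar r}}$.} \label{eq:local}
\end{equation}
Every finite pattern has positive $\lambda$-measure, so these marginals are consistent and define $\mu_b$ for \emph{every} $b$, continuously in $b$. Stationarity gives
\begin{equation}
\mu_{Gb}=\Phi_b\mu_b \label{eq:equiv}
\end{equation}
almost everywhere, and by continuity everywhere.

We may now use special configurations. If $b$ has finite support, the support of $G^tb$ recedes from the origin with speed at least $r+1$ as $t\to\pm\infty$. Thus $\mu_{G^tb}\to\mu_0$. For a move $g$, choose $b$ as in (B). By (\ref{eq:equiv}), $\mu_{G^tb}$ equals $\mu_b$ for $t\le0$ and $g\mu_b$ for $t\ge1$. Taking both limits gives $g\mu_0=\mu_0$.

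Finally, let $b$ be any finitely supported configuration. Then
\[
\mu_b=\Phi_{G^{-1}b}\cdots\Phi_{G^{-t}b}\,\mu_{G^{-t}b}.
\]
The marginal of the right-hand side on $\Lambda$ involves $\mu_{G^{-t}b}$ only through its marginal on $\Lambda^{+rt}$. For large $t$, the configuration $G^{-t}b$ vanishes on $\Lambda^{+(rt+\bar r)}$. By (\ref{eq:local}) we may then replace $\mu_{G^{-t}b}$ by $\mu_0$, which all the maps in the product preserve. So $\mu_b=\mu_0$ for finitely supported $b$, and by continuity for all $b$.
\end{proof}

\subsection{From local moves to Gibbs states}

We return to the automaton of Section~\ref{sec:model}.

\begin{lemma}\label{lem:gibbs}
Let a state of $(x,\zeta)$, with $\zeta$ passive, be invariant under all moves. In almost every ergodic component, the demon bits are independent with a common mean $\rho$, and are independent of $(s,\zeta)$. If $0<\rho<1$, the conditional law of $x$ given $\zeta$ in that component is a Gibbs measure at the $\beta$ given by (\ref{eq:rho}).
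\end{lemma}

\begin{proof}
The ergodic component of a configuration is determined by its pattern frequencies, which a move does not change. So almost every component $\mu$ is invariant under all moves.

The hops generate all finite permutations of the demon bits. By de Finetti's theorem, the bits are independent with mean $\rho$ when conditioned on $(s,\zeta)$ and on their density $\rho$. Ergodicity makes $\rho$ constant.

Let $0<\rho<1$. Take an event $C$ that depends only on $\zeta$ and the spins other than $s_z$, and that specifies all those spins within distance $\ell$ of $z$. Let $s,s'$ be the completions with $s_z=\alpha$ and $s'_z=\alpha'$. Apply invariance under the flip to the event that $C$ holds, $s_z=\alpha$, and the demons show the required words. This gives
\[
\mu(C,s_z=\alpha)\prod_y\rho^{R-\phi_y(s)}(1-\rho)^{\phi_y(s)}
=\mu(C,s_z=\alpha')\prod_y\rho^{R-\phi_y(s')}(1-\rho)^{\phi_y(s')},
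\]
with products over $|y-z|\le\ell_0$. Since $(1-\rho)/\rho=e^\beta$, the conditional probabilities of $s_z$ are proportional to $\exp(-\beta\sum_y\phi_y)$. These single-site conditions imply the Gibbs property \cite[Theorem 1.33]{Georgii}.
\end{proof}

\begin{theorem}\label{th:stat}
Every state in $\GG_\beta$ is stationary. Conversely, every stationary state with uniform control is a mixture of states in $\bigcup_\beta\GG_\beta$ and states whose demon bits are all $0$ or all $1$.
\end{theorem}

\begin{proof}
A move is a local bijection that conserves energy, so it preserves Gibbs measures. The same holds for $\Phi_b$, because a local observable is affected by only finitely many of its moves. The group automorphism $G$ preserves $\lambda$. This proves the first claim. The converse follows from Proposition~\ref{prop:chaos} and Lemma~\ref{lem:gibbs}.
\end{proof}

\begin{theorem}\label{th:mix}
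Every pure phase $\nu$ is mixing of all orders in time. That is, for local observables $f_1,\dots,f_k$,
\[
\int\prod_{i=1}^k f_i\circ F^{t_i}\,d\nu\ \longrightarrow\ \prod_{i=1}^k\nu(f_i)
\qquad\text{as }\min_i\,(t_{i+1}-t_i)\to\infty .
\]
\end{theorem}

\begin{proof}
Write $\nu=\lambda\otimes\mu\in\GG_\beta$. The joint law of the configurations at times $t_1,\dots,t_k$ is a stationary state of $F\times\dots\times F$. So is any limit point $\nu'$ of these laws.

Fix a box $\Lambda$. When the gaps are large, (A) shows that the patterns $b^{t_j}_\Lambda$ with $j<i$ are functions of $b^{t_i}$ outside $\Lambda$. They are therefore jointly independent of $b^{t_i}_\Lambda$. Hence $\nu'$ has uniform control. By Proposition~\ref{prop:chaos}, $\nu'=\lambda^{\otimes k}\otimes\mu'$, where $\mu'$ is invariant under the moves of each copy separately.

Apply Lemma~\ref{lem:gibbs} to one copy, taking the others as $\zeta$. Its demon density is almost surely (\ref{eq:rho}), so its conditional laws given $\zeta$ are Gibbs measures at $\beta$. They average to the extremal measure $\mu$, and hence equal $\mu$ almost surely. Thus $\mu'=\mu^{\otimes k}$.
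\end{proof}

\section{Analysis of the time evolution from an admissible state}
\label{sec:evolution}

Two things are needed before Theorem~\ref{th:stat} yields an approach to equilibrium. The control layer must become uniform. We must also exclude that the system separates into growing regions of different temperatures.

\subsection{Time evolution of the control layer}

The \emph{weight} of an $\mathbb F_2$-valued linear functional is the number of sites on which it depends.

\begin{lemma}\label{lem:weight}
Let $\chi\ne0$ be a linear functional on $B_0^{\Z^d}$ that depends on finitely many sites. Let $w(t)$ be the smaller of the weights of $\chi T^{t}$ and $\chi T^{-t}$. For all $0<\theta<1$ and $\varepsilon>0$,
\[
\sum_{0\le t<\tau}\theta^{w(t)}=O(\tau^\varepsilon).
\]
\end{lemma}

\begin{proof}
Translate $\chi$ so that its sites have first coordinate in $[0,c]$. The sites of $\chi T^j$ then have first coordinate in $[0,c+|j|]$. Equation (\ref{eq:T}) gives $T+T^{-1}=U$. Repeated squaring in characteristic 2 gives $T^m+T^{-m}=U^m$ for $m=2^k$, and so
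\[
\chi T^{\pm(m+j)}=\chi T^{\pm j}U^m+\chi T^{\mp(m-j)} .
\]
For $c<j\le m$, the first term involves only sites with $z_1\ge m$, and the second only sites with $z_1<m$. Hence $w(m+j)\ge w(j)+w(m-j)$.

Put $Z_k(\theta)=\sum_{t=0}^{2^k}\theta^{w(t)}$. The Cauchy--Schwarz inequality gives
\begin{equation}
Z_{k+1}(\theta)\le Z_k(\theta)+c+Z_k(\theta^2). \label{eq:Z}
\end{equation}
Let $\gamma(\theta)=\limsup_kZ_k(\theta)^{1/k}\ge1$. Summing (\ref{eq:Z}) over $k$ shows that $\gamma(\theta)\le\gamma(\theta^2)$. Since $w\ge1$, we also have $Z_k(\theta^2)\le\theta Z_k(\theta)$, so (\ref{eq:Z}) gives $\gamma(\theta)\le1+\theta$. Therefore $\gamma(\theta)\le\gamma(\theta^{2^j})\le1+\theta^{2^j}$ for all $j$, and $\gamma(\theta)=1$.
\end{proof}

We also need to know how well a trigger can be predicted from the past. Let $\mathcal P_t$ be generated by all of $x^0$ and by the $b^{t'}_z$ with $0\le t'<t$ and $z_d\ge-r(t-t')$. By (A), it determines $x^{t'}_z$ for $t'\le t$ and $z_d\ge0$. It also determines the triggers on the hyperplane $z_d=0$ before time $t$. Define
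\begin{equation}
\epsilon_t=\sup_{j,\ z:\,z_d=0}\big\|\,\E[\xi_{z,j}(b^t)\mid\mathcal P_t]-p\,\big\|_\infty .
\end{equation}

\begin{proposition}\label{prop:control}
For an admissible initial state $\nu$, the law of $b^t$ converges to $\lambda$ in Ces\`aro mean. If moreover $d\ge2$, or if $\nu$ has the form $\lambda\otimes\mu$, then
\begin{equation}
\sum_{t<\tau}\epsilon_t=o(\sqrt\tau). \label{eq:fresh}
\end{equation}
\end{proposition}

\begin{proof}
Let $\psi$ be a linear functional of $b$, and let $D$ be the finite set of sites on which it depends. At least $|D|/(2a+1)^d$ of these sites can be chosen at mutual distances greater than $a$. Given all other variables, the chosen sites contribute independent signs to $(-1)^\psi$, each with mean at most $1-2\delta$ in absolute value. Thus, for some fixed $\theta<1$,
\begin{equation}
\big|\E[(-1)^{\psi(b)}\mid x,\,b_{\Z^d\setminus D}]\big|\le\theta^{|D|}. \label{eq:bias}
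\end{equation}
Take $\psi=\chi G^t$, where $\chi\ne0$ depends on finitely many sites. Lemma~\ref{lem:weight}, applied to a non-zero component of $\chi$, shows that the bounds (\ref{eq:bias}) sum over $t<\tau$ to $O(\tau^\varepsilon)$. Every non-trivial Fourier coefficient of the law of $b^t$ therefore tends to zero in Ces\`aro mean. This is the first claim.

Let $d\ge2$. Since $T$ acts along the first axis, $b^t_z$ depends only on initial symbols with last coordinate $z_d-Vt$. The control symbols that generate $\mathcal P_t$ thus involve only initial sites with last coordinate at least
\[
-r(t-t')-Vt'=-Vt+(V-r)(t-t')>2\ell-Vt .
\]
For $z_d=0$, the function $\xi_{z,j}-p$ is a fixed linear combination of non-trivial characters $(-1)^\chi$ based within distance $2\ell$ of $z$. For these, $\chi G^t$ involves only sites with last coordinate at most $2\ell-Vt$. So (\ref{eq:bias}) remains valid when we condition on $\mathcal P_t$ instead, and (\ref{eq:fresh}) follows.

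If $\nu=\lambda\otimes\mu$, then $b^t$ is uniform and independent of $x^0$. By (\ref{eq:G}), the control symbols that generate $\mathcal P_t$ are functions of $b^t$ on sites with last coordinate at least $V-r>2\ell$. Hence $\epsilon_t=0$.
\end{proof}

\subsection{Time evolution of the energy current}
\label{sec:current}

\begin{proposition}\label{prop:current}
Let $\nu$ be ergodic and admissible, with energy density $u$, and suppose that (\ref{eq:fresh}) holds. Every limit point of $\tau^{-1}\sum_{t<\tau}F^t\nu$ is a mixture of states, each of which has demon density $\rho\in\{0,1\}$ or belongs to some $\GG_\beta$. If $e$ denotes the energy density of a member of the mixture and $\langle\cdot\rangle$ the average over the mixture, then
\begin{equation}
\langle e\rangle=u,\qquad \langle\rho\,(e-u)\rangle\le0. \label{eq:cov}
\end{equation}
\end{proposition}

\begin{proof}
Record the initial energies in a passive layer $\zeta_z=E^0_z$. Pass to a subsequence along which the time-averaged laws of $(b,x,\zeta)$ converge to a state $\hat\nu$. It is stationary, and it has uniform control by Proposition~\ref{prop:control}. Proposition~\ref{prop:chaos} gives $\hat\nu=\lambda\otimes\hat\mu$. By Lemma~\ref{lem:gibbs}, the ergodic decomposition of $\hat\mu$ provides the mixture. Energy conservation gives $\langle e\rangle=u$. The law of $\zeta$ is ergodic, so $\zeta_0$ has mean $u$ in almost every component.

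The energy that passes from $z$ to $z+\ee_i$ in step $t$ is
\[
J^t_i(z)=\sum_{k,k'}\xi_{z,(i,k,k')}(b^t)\,\big(n^t_{z,k}-n^t_{z+\ee_i,k'}\big).
\]
Let $Q^t_i(z)=\sum_{t'<t}J^{t'}_i(z)$. Since flips transport no energy,
\begin{equation}
E^t_z-\zeta_z=-\sum_{i=1}^d\big(Q^t_i(z)-Q^t_i(z-\ee_i)\big). \label{eq:continuity}
\end{equation}
Let a bar denote the average over $z\in\Gamma=\{1,\dots,L\}^{d-1}\times\{0\}$, which is a single site if $d=1$. Put $q_t=\sum_i\E[(\bar Q^t_i)^2]$, so that
\[
q_{t+1}-q_t=\sum_i\E[(\bar J_i^t)^2]+2\sum_i\E[\bar Q_i^t\bar J_i^t].
\]

Both $\bar Q^t_i$ and the demon bits in $\bar J^t_i$ are $\mathcal P_t$-measurable. In the last term we may therefore replace each trigger by $p$, with an error $O(\epsilon_t\sqrt{q_t})$. This replaces $J^t_i(z)$ by $pK(N^t_z-N^t_{z+\ee_i})$. For any sites $y,z$, translation invariance and (\ref{eq:continuity}) give
\begin{align*}
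\sum_i\E\big[Q^t_i(y)(N^t_z-N^t_{z+\ee_i})\big]
&=\sum_i\E\big[(Q^t_i(y)-Q^t_i(y-\ee_i))N^t_z\big]\\
&=-\E\big[(E^t_y-\zeta_y)N^t_z\big].
\end{align*}
Averaging over $y,z\in\Gamma$, we obtain
\begin{equation}
q_{t+1}-q_t=\E[\Psi^t]+O(\epsilon_t\sqrt{q_t}),\qquad
\Psi=\sum_i\bar J_i^{\,2}-2pK\,\bar N(\bar E-\bar\zeta), \label{eq:q}
\end{equation}
where $\Psi$ is a bounded local observable.

Let $q^*=\max_{t\le\tau}q_t$. Summing (\ref{eq:q}) and using (\ref{eq:fresh}) gives $q^*\le O(\tau)+o(\sqrt\tau)\sqrt{q^*}$. Hence $q^*=O(\tau)$, and the errors in (\ref{eq:q}) sum to $o(\tau)$. Since $q_0=0$ and $q_\tau\ge0$, we conclude that $\hat\nu(\Psi)\ge0$.

It remains to evaluate $\Psi$ in one member of the mixture. There the demon bits are independent of each other and of $(b,s,\zeta)$. Different triggers at one site are mutually exclusive, so $\E[J_i(z)^2]=2pK^2\rho(1-\rho)$. For $y\ne z$ we have $\E[J_i(y)J_i(z)]=0$. Indeed, if $|y-z|\le2\ell$ the two sites cannot both be triggered. Otherwise the two bonds are disjoint, and given $b$ the currents are independent with mean zero. Finally,
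\[
\E[\bar N(\bar E-\bar\zeta)]=K\rho(1-\rho)/|\Gamma|+K\rho\,(e-u).
\]
Together these give
\[
0\le\hat\nu(\Psi)=2pK^2\Big\langle\frac{d-1}{L^{d-1}}\,\rho(1-\rho)-\rho\,(e-u)\Big\rangle .
\]
The first term vanishes if $d=1$, and tends to zero as $L\to\infty$ if $d\ge2$.
\end{proof}

\section{Convergence to the equilibrium distribution}
\label{sec:approach}

Let $h_{\rm eq}(u)$ be the largest entropy density of a state with energy density $u$. Let $\mathcal E(u)$ be the set of states with that energy density that attain it. Entropy density is affine and upper semicontinuous. Hence $\mathcal E(u)$ is non-empty and compact, and $h_{\rm eq}$ is concave, on the interval of possible energy densities. This interval contains $[R,K]$.

We use the variational principle: $\GG_\beta$ is exactly the set of states that maximise $h(\nu)-\beta\nu(E_0)$ \cite[Theorem 15.39]{Georgii}. For $R<u<K$, let $\beta(u)$ be the slope of a supporting line of $h_{\rm eq}$ at $u$. Then
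\begin{equation}
\mathcal E(u)=\{\nu\in\GG_{\beta(u)}:\ \nu(E_0)=u\}. \label{eq:Eu}
\end{equation}
The slope is unique, because the sets $\GG_\beta$ are disjoint by (\ref{eq:rho}).

Let $\nu_*\in\mathcal E(u)$, and let $\nu'\in\GG_\beta$ have energy density $e$, where $\beta\ne\beta(u)$. The variational principle gives
\[
h(\nu')-\beta e>h(\nu_*)-\beta u,\qquad h(\nu_*)-\beta(u)u>h(\nu')-\beta(u)e .
\]
Adding the two inequalities, we get
\begin{equation}
(\beta(u)-\beta)(e-u)>0. \label{eq:monotone}
\end{equation}

Note also that if $K>R(1+e^{|\beta|})$, every state in $\GG_\beta$ has energy density strictly between $R$ and $K$. For large $K$, the window in the next theorem therefore covers any prescribed bounded range of inverse temperatures.

\begin{theorem}\label{th:main}
Let $\nu$ be an ergodic admissible state with energy density $u$, where $R<u<K$. If $d=1$, assume also that $\nu$ has the form $\lambda\otimes\mu$. Then there is a set $\mathcal T\subset\mathbb N$ of density one such that every limit point of $F^t\nu$, as $t\to\infty$ in $\mathcal T$, belongs to $\mathcal E(u)$.

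If there is only one Gibbs measure $\nu_{\rm eq}$ at $\beta(u)$, then $F^t\nu\to\nu_{\rm eq}$ along $\mathcal T$. In that case every local observable $f$ also satisfies
\begin{equation}
\frac1\tau\sum_{t<\tau}f\circ F^t\ \longrightarrow\ \nu_{\rm eq}(f)\qquad\text{in }L^1(\nu). \label{eq:time}
\end{equation}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:control} and \ref{prop:current} apply. Consider a limit point of the time-averaged states, and put $\rho_*=1/(1+e^{\beta(u)})$. By (\ref{eq:cov}),
\[
\big\langle(\rho-\rho_*)(e-u)\big\rangle\le0 .
\]
The quantity being averaged is strictly positive whenever $\rho\ne\rho_*$. For $0<\rho<1$ this is (\ref{eq:monotone}), since $\rho$ decreases with $\beta$. For $\rho=0$ we have $e\le R<u$, and for $\rho=1$ we have $e\ge K>u$. Hence $\rho=\rho_*$ almost surely. The limit point lies in $\GG_{\beta(u)}$, and so in $\mathcal E(u)$ by (\ref{eq:Eu}).

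To pass to individual times, let $\Pi$ be a limit point of $\tau^{-1}\sum_{t<\tau}\delta_{F^t\nu}$. This is a probability measure on the compact set of states with energy density $u$. We have just shown that its barycentre has entropy density $h_{\rm eq}(u)$. The entropy density of a mixture is the average of the entropy densities \cite[Theorem 15.20]{Georgii}, so $\Pi$ is carried by $\mathcal E(u)$. In a metric for the weak topology, the distance from $F^t\nu$ to $\mathcal E(u)$ thus tends to zero in Ces\`aro mean. It therefore tends to zero along a set of density one.

Now suppose that the Gibbs measure is unique. Then $\mathcal E(u)=\{\nu_{\rm eq}\}$, and $\nu_{\rm eq}$ is a pure phase. Let $A_\tau$ be the left-hand side of (\ref{eq:time}) minus $\nu_{\rm eq}(f)$. For fixed $m$,
\[
\nu(|A_\tau|)\le\frac1\tau\sum_{t<\tau}(F^t\nu)(|A_m|)+O(m/\tau)\ \longrightarrow\ \nu_{\rm eq}(|A_m|).
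\]
By Theorem~\ref{th:mix} and the ergodic theorem, the last quantity tends to zero as $m\to\infty$.
\end{proof}

As in \cite{LO}, this is also a statement about single microstates. Each $F^t\nu$ is ergodic, so it gives the pattern frequencies at time $t$ for almost every initial configuration.

\subsection{The two-dimensional Ising model}

Take $d=2$, $s_z=\pm1$ and $K=8$. Let $\phi_z$ count the anti-parallel pairs among $(s_z,s_{z+\ee_1})$ and $(s_z,s_{z+\ee_2})$, so that $R=2$.

We recall the equilibrium facts in this normalisation \cite{Ising,FV}. The critical point is $\beta_c=\log(1+\sqrt2)$, and there the mean of $\phi_z$ is $1-1/\sqrt2$. The Gibbs measure is unique for $0\le\beta\le\beta_c$. For $\beta>\beta_c$, every Gibbs measure is a mixture of two pure phases $\nu^\pm$, which are exchanged by spin reversal and have magnetisations $\pm(1-\sinh^{-4}\beta)^{1/8}$. By (\ref{eq:rho}), the total energy density is $5$ at $\beta=0$, and at $\beta_c$ it is
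\[
u_c=9\,(1-1/\sqrt2)\approx2.64 .
\]

\begin{corollary}
Let $\nu$ be ergodic and admissible, with energy density $2<u\le5$. The following limits in $t$ hold along a set of density one.
\begin{enumerate}
\item[(a)] If $u\ge u_c$, then $F^t\nu$ converges to the unique Gibbs state at $\beta(u)$. For $u=u_c$ this is the critical state.
\item[(b)] If $u<u_c$, every even spin correlation converges to its value in $\nu^+$. In particular,
\[
\lim_{|z|\to\infty}\ \lim_{t\to\infty}\E[s^t_0s^t_z]=\big(1-\sinh^{-4}\beta(u)\big)^{1/4}>0 .
\]
If $\nu$ is also invariant under spin reversal, then $F^t\nu\to\frac12(\nu^++\nu^-)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By (\ref{eq:Eu}) and (\ref{eq:monotone}), we have $0\le\beta(u)\le\beta_c$ in case (a) and $\beta(u)>\beta_c$ in case (b). Apply Theorem~\ref{th:main}. All mixtures of $\nu^\pm$ have the same even correlations, and $F$ commutes with spin reversal.
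\end{proof}

For example, let all variables start independently, with fair spins, demon bits of mean $1/6$, and any fully supported law for the control symbols. Then $u=7/3$, and the spins develop long-range order.

\section{Discussion}
\label{sec:discussion}

The picture found by Lindgren and Olbrich holds for these nonlinear automata, under the hypotheses of Theorem~\ref{th:main}. Reversibility keeps the entropy density at its initial value $h$. Every state in $\mathcal E(u)$ has $H_m\ge m^dh_{\rm eq}(u)$, and so for every $m$
\begin{equation}
\liminf_{t\in\mathcal T}\ \eta_m(F^t\nu)\ \ge\ m^d\,\big(h_{\rm eq}(u)-h\big).
\end{equation}
The whole difference $h_{\rm eq}(u)-h$ ends up in correlations beyond any fixed length.

Excess entropy also explains why equilibrium is reached. It can grow without bound along a trajectory, but in any one state it is subextensive. By (\ref{eq:key}), a stationary state with uniform control therefore cannot anticipate the control symbols that are about to arrive. By reversibility, it cannot remember those that have left. These two facts force invariance under every local move, and with it the Gibbs weights.

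Some restrictions on the initial state are unavoidable. If $b=0$, nothing moves. In the Ising example, parallel stripes with empty demons never change, so the energy window cannot simply be dropped. We do not claim that the window is optimal. We have not obtained a rate of convergence or convergence along all times. Below the critical temperature, we have not determined the weights of the two phases for an asymmetric initial state.

The essential feature of the construction is that the control layer is autonomous and faster than the rest of the system. Q2R has no such separation of speeds, and its relaxation in two dimensions remains open.

\begin{thebibliography}{99}
\bibitem{LO} K. Lindgren, E. Olbrich, The approach towards equilibrium in a reversible Ising dynamics model -- an information-theoretic analysis based on an exact solution, arXiv:1703.10527.
\bibitem{Vichniac} G. Vichniac, Simulating physics with cellular automata, Physica D 10 (1984).
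\bibitem{Taati} S. Taati, Statistical equilibrium in deterministic cellular automata, arXiv:1505.06464.
\bibitem{KT} J. Kari, S. Taati, Statistical mechanics of surjective cellular automata, J. Stat. Phys. 160 (2015), 1198--1243.
\bibitem{Miyamoto} M. Miyamoto, An equilibrium state for a one-dimensional life game, J. Math. Kyoto Univ. 19 (1979).
\bibitem{Lind} D. Lind, Applications of ergodic theory and sofic systems to cellular automata, Physica D 10 (1984).
\bibitem{MM} A. Maass, S. Mart\'inez, Time averages for some classes of expansive one-dimensional cellular automata, in \emph{Cellular Automata and Complex Systems}, Kluwer, 1999.
\bibitem{PY} M. Pivato, R. Yassawi, Limit measures for affine cellular automata I, II, Ergodic Theory Dynam. Systems 22 (2002) and 24 (2004).
\bibitem{HST} B. Hellouin de Menibus, V. Salo, G. Theyssier, Characterizing asymptotic randomization in abelian cellular automata, Ergodic Theory Dynam. Systems 40 (2020).
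\bibitem{FK} A. Freymond, A. Kapustin, Quantum many-body cat maps and the Second Law of Thermodynamics, arXiv:2612.18063.
\bibitem{KBP} K. Klobas, B. Bertini, L. Piroli, Exact thermalization dynamics in the ``Rule 54'' quantum cellular automaton, Phys. Rev. Lett. 126 (2021), 160602.
\bibitem{FFL} J. Fritz, T. Funaki, J. L. Lebowitz, Stationary states of random Hamiltonian systems, Probab. Theory Related Fields 99 (1994).
\bibitem{Creutz} M. Creutz, Deterministic Ising dynamics, Ann. Phys. 167 (1986); Microcanonical cluster Monte Carlo, arXiv:hep-lat/9204005.
\bibitem{ACV} E. Agliari, M. Casartelli, A. Vezzani, Energy transport in an Ising disordered model, arXiv:0907.4623.
\bibitem{TM} T. Toffoli, N. Margolus, \emph{Cellular Automata Machines}, MIT Press, 1987.
\bibitem{Lefevere} R. Lefevere, Macroscopic diffusion from a Hamilton-like dynamics, J. Stat. Phys. 151 (2013).
\bibitem{BRW} A. Brown, F. Rodriguez Hertz, Z. Wang, Invariant measures and measurable projective factors for actions of higher-rank lattices on manifolds, arXiv:1609.05565.
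\bibitem{CY} C.-C. Chang, H.-T. Yau, Fluctuations of one-dimensional Ginzburg--Landau models in nonequilibrium, Comm. Math. Phys. 145 (1992).
\bibitem{Georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., De Gruyter, 2011.
\bibitem{Ising} L. Onsager, Phys. Rev. 65 (1944), 117; C. N. Yang, Phys. Rev. 85 (1952), 808; M. Aizenman, Comm. Math. Phys. 73 (1980), 83; Y. Higuchi, in \emph{Random Fields (Esztergom, 1979)}, North-Holland, 1981.
\bibitem{FV} S. Friedli, Y. Velenik, \emph{Statistical Mechanics of Lattice Systems}, Cambridge University Press, 2017.
\end{thebibliography}

\end{document}
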